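\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}

\title{A stable flat extension theorem for Prony's method\\ in at most three variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multivariate matrix pencil method, the number $m$ of terms of an exponential sum is read off from a drop in the singular values of a multilevel Toeplitz matrix $T$. We ask whether such a drop proves that $m$ terms fit the data. Let $\delta$ be the Frobenius distance from $T$ to the matrices of rank $m$. Let $\kappa=\|T\|_2/\sigma_m(T^\circ)$, where $T^\circ$ is the submatrix belonging to a grid of half the side length. For $d\le3$ variables we prove that, if $C\kappa^\beta\delta<\sigma_m(T^\circ)$, then the distance from $T$ to the sums with $m$ complex nodes is at most $C\kappa^\beta\delta$. The constants $C$ and $\beta$ are absolute. They depend neither on the grid size nor on $m$, and no positivity, node separation or underlying exact sum is assumed. Under a hypothesis of the same form, Cadzow's iteration converges to a Toeplitz matrix of rank $m$, at a linear rate that depends only on $\kappa$. The statement is false for every $d\ge4$, and for $d\ge2$ it is false if the powers of $\kappa$ are deleted.
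\end{abstract}

\section{Introduction}
Prony's method recovers an exponential sum
\begin{equation}\label{eq_sum}
f(k)=\sum_{j=1}^m c_jz_j^k,\qquad z_j=e^{-2\pi\iota t_j},\quad t_j\in[0,1)^d,\quad k\in\Z^d,
\end{equation}
from finitely many samples. In the matrix pencil variant \cite{EKPR} one puts $I_n=\{0,\dots,n\}^d$ and $N=(n+1)^d$, and forms
$$T=T(f)=[f(k-h)]_{k,h\in I_n},\qquad T_\ell=[f(k-h+e_\ell)]_{k,h\in I_n},\quad \ell=1,\dots,d .$$
Suppose that $T$ has rank $m$ and reduced singular value decomposition (SVD) $U\Sigma V^*$. Then the matrices $U^*T_\ell V\Sigma^{-1}$ commute, and their joint eigenvalues are the nodes $z_j$.

In practice $m$ is unknown and the samples are inexact. Bosner \cite{Bosner} observes that relative errors of size $\varepsilon$ in a sum with $m$ terms force
\begin{equation}\label{eq_delta}
\delta:=\Big(\sum_{i>m}\sigma_i(T)^2\Big)^{1/2}
\end{equation}
to be at most about $\varepsilon\|T\|_F$. She takes this as the criterion for choosing $m$, and derives forward error bounds for the computed parameters. She also suggests using the final least squares residual to check whether the rank was chosen well.

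This analysis starts from a sum with $m$ terms and concludes that $\delta$ is small. The user of the method is in the opposite position. The user sees that $\delta$ is small, and has pencil matrices that commute only approximately. Is there any sum with $m$ terms that explains the samples with an error comparable to $\delta$?

For $\delta=0$ the answer is known. If the rank does not grow when the grid is enlarged, flat extension theorems \cite{CF,LM} extend the data to a polynomial-exponential sequence, which is described by a finite Gorenstein scheme \cite{Mourrain}. In at most three variables every such scheme is a limit of distinct points \cite{Kleppe,KMR}. In four or more variables this fails \cite{Iarrobino}. The consequences for ranks of Hankel matrices are worked out in \cite{BB}.

Much less is known for $\delta>0$. The theorem of Adamjan, Arov and Kre\u\i n \cite{AAK} answers the analogous question in the spectral norm, for infinite matrices in one variable. For finite positive semidefinite Toeplitz matrices in one variable there is a nearly optimal Toeplitz approximation, at the cost of a larger rank and an additive error \cite{KLMMS}. Klep, Povh and Vol\v ci\v c \cite{KPV} analyze the extraction of points from almost flat positive semidefinite moment matrices. The perturbation analyses in \cite{Bosner,HKP} assume that an exact sum, or a commuting family, lies nearby. Finally, the Gorenstein schemes in $\C^3$ form a smooth family \cite{KMR}. Smoothness gives estimates near a given exact solution, but it does not say how they depend on $n$ and $m$, or whether an exact solution lies near given data.

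The goal of this paper is to answer the question with bounds that are uniform in $n$ and $m$, under a flatness condition that can be checked on the data. Section \ref{sec_rank} states the result. Section \ref{sec_alg} derives an algorithm from it, and Section \ref{sec_anal} contains the proof. Section \ref{sec_ex} shows that the restriction on $d$ and the condition number are both needed.

\section{Choice of the rank}\label{sec_rank}
From now on $f$ is an arbitrary complex function on $\{-n,\dots,n\}^d$, and a Toeplitz matrix means a matrix of the form $T(f)$. Let $T^\circ$ be the submatrix of $T$ with indices in $I_{\lceil n/2\rceil}$, and put
$$\kappa=\frac{\|T\|_2}{\sigma_m(T^\circ)} .$$
Exact flatness, $\operatorname{rank}T^\circ=\operatorname{rank}T=m$, means that $\kappa<\infty$ and $\delta=0$. We write
$$\cE_m=\Big\{T(g):\ g(k)=\sum_{j=1}^mc_jz_j^k,\ \ c_j\in\C,\ \ z_j\in(\C\setminus\{0\})^d\Big\}.$$
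Nodes off the unit torus have to be admitted, since $z^k$ gives a matrix of rank one for every $z$.

\begin{theorem}\label{thm_main}
There are absolute constants $C,\beta\ge1$ with the following property. Let $d\le3$, $n\ge4$, $m\ge1$, and suppose that
\begin{equation}\label{eq_hyp}
C\kappa^\beta\delta<\sigma_m(T^\circ).
\end{equation}
Then there is a Toeplitz matrix $T'$ of rank $m$, lying in the closure of $\cE_m$, such that
$$\|T-T'\|_F\le C\kappa^\beta\delta .$$
\end{theorem}

Matrices in $\cE_m$ have rank at most $m$. So (\ref{eq_hyp}) implies
$$\delta\le\dist_F(T,\cE_m)\le C\kappa^\beta\delta .$$
In particular, for every tolerance strictly between $C\kappa^\beta\delta$ and $\sigma_m(T)$, the smallest number of terms that fits $T$ within that tolerance is exactly $m$.

The number $\kappa$ is moderate for well separated nodes with coefficients of comparable size. It can also stay moderate when nodes collide. For example, $f(k)=k_1k_2$ has $m=4$, and its $\kappa$ is bounded independently of $n$. This $f$ is a limit of sums with four colliding nodes, and along this limit the condition number of the Vandermonde matrix, which enters the bounds of \cite{Bosner}, tends to infinity.

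\section{Modified algorithm}\label{sec_alg}
Let $[X]_m$ denote the SVD of $X$ truncated to rank $m$. Let $\mathcal P$ be the orthogonal projection onto the Toeplitz matrices, which averages the entries with the same $k-h$. Cadzow's iteration \cite{Cadzow} is
\begin{equation}\label{eq_cadzow}
T^{(0)}=T,\qquad T^{(j+1)}=\mathcal P\big([T^{(j)}]_m\big).
\end{equation}
Each step needs one reduced SVD, for which the methods of \cite{Bosner} are suitable. Alternating projections are known to converge locally near a nontangential intersection point \cite{AC}. Theorem \ref{thm_main} gives a starting condition in terms of the data, and a rate that is independent of $n$ and $m$.

\begin{theorem}\label{thm_cadzow}
Let $d\le3$, $n\ge4$, $\sigma=\sigma_m(T^\circ)>0$ and $A=C(3\kappa)^\beta$. Suppose that $16(A+1)^2\delta\le\sigma$. Then (\ref{eq_cadzow}) converges to a matrix $T^{(\infty)}$ of rank $m$ in the closure of $\cE_m$, and
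$$\|T^{(j)}-T^{(\infty)}\|_F\le 8A^2\Big(1-\frac1{8A^2}\Big)^j\delta,\qquad j\ge0 .$$
\end{theorem}

\begin{proof}
Let $\delta_j$ be the quantity (\ref{eq_delta}) for $T^{(j)}$. We show by induction that $\delta_{j+1}\le(1-\frac1{8A^2})\delta_j$.

Step $i$ has length at most $\delta_i$. The induction hypothesis therefore gives $\|T^{(j)}-T\|_F\le8A^2\delta\le\sigma/2$. Hence $\sigma_m((T^{(j)})^\circ)\ge\sigma/2$, and the number $\kappa$ of $T^{(j)}$ is at most three times that of $T$. Theorem \ref{thm_main} provides a Toeplitz matrix $T'$ of rank $m$ within $A\delta_j$ of $T^{(j)}$.

Put $E=T^{(j)}-[T^{(j)}]_m$ and $\Delta=T'-[T^{(j)}]_m$, so that $\|\Delta\|_F\le(A+1)\delta_j$. Partition both matrices in the singular bases of $T^{(j)}$, with a leading block of size $m$, and let $\Sigma$ be the leading block of $T^{(j)}$. Only the $(2,2)$ block of $E$ is nonzero. Since $T'$ has rank $m$,
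$$\Delta_{22}=\Delta_{21}(\Sigma+\Delta_{11})^{-1}\Delta_{12},\qquad \|\Delta_{22}\|_F\le\frac{4(A+1)^2\delta_j^2}{\sigma}\le\frac{\delta_j}2 .$$
The matrix $E-\Delta=T^{(j)}-T'$ is Toeplitz, so
$$\frac{\delta_j^2}2\le\operatorname{Re}\tr\big(E^*(E-\Delta)\big)\le\|\mathcal PE\|_F\,A\delta_j .$$
Now $T^{(j+1)}=[T^{(j)}]_m+E-\mathcal PE$. Therefore
$$\delta_{j+1}^2\le\delta_j^2-\|\mathcal PE\|_F^2\le\Big(1-\frac1{4A^2}\Big)\delta_j^2,$$
which completes the induction. Summing the steps gives the stated bound. The limit has $\delta=0$, so Theorem \ref{thm_main} places it in the closure of $\cE_m$.
\end{proof}

The pencil matrices formed from the entries of $T^{(\infty)}$, with $n-1$ in place of $n$, commute exactly, because they do so for nearby elements of $\cE_m$. Thus (\ref{eq_cadzow}) can be placed in front of the matrix pencil method. It makes the input consistent at the cost of a backward error of at most $8A^2\delta$.

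\section{Numerical analysis}\label{sec_anal}
We now prove Theorem \ref{thm_main}. From $T$ we obtain complex symmetric shift matrices that almost commute, and we correct them by a Newton-type iteration. Improving an approximate representation by solving a linearized equation is a classical technique \cite{Kazhdan,Johnson,DGLT}. For $\Z^d$ with $d\ge2$ this equation is not solvable in general, and almost commuting unitary matrices need not be near commuting ones \cite{Voiculescu}. The main point of the proof is that the equation is solvable for our matrices when $d=3$.

\subsection{Conventions}
Let $d=3$ and $L=\lfloor n/4\rfloor$, so that $n\le7L$. Let $K\ge2$ be a parameter, which will be $16\kappa^2$. Symmetric means $X^T=X$, skew means $X^T=-X$, and $[X,Y]=XY-YX$.

Our matrices will depend on a bounded number of integer shifts $a,b,\dots$, and $s$ denotes the sum of the absolute values of these shifts. We write $X=\cO(\varepsilon)$ if
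\begin{equation}\label{eq_O}
\|X\|_F\le CK^{c(1+s/L)}\varepsilon
\end{equation}
with absolute constants $C$ and $c$. For a family of vectors we take the norm of the matrix having them as columns. A number is called \emph{small} if it is at most $C^{-1}K^{-c}$, for suitably large absolute constants.

To avoid losing factors of $n$, we never add up errors over unit shifts. Instead we use the following Laurent series in a variable $u$. Let $\gamma=K^{-\Lambda/L}$ with a large absolute constant $\Lambda$, and put
$$\tau(u)=\frac{1-u}{1-\gamma u},\qquad \theta(u)=(1+\gamma)\tau(u^{-1})-1,\qquad q_a(u)=\gamma(1-u^a)+(1-\gamma)\frac{1-u^a}{1-u}\quad(a\in\Z).$$
They are expanded on the unit circle, and we write $\tau=\sum_p\hat\tau(p)u^p$. Direct computation gives $\tau(1)=0$ and
\begin{equation}\label{eq_series}
q_a\tau=1-u^a,\qquad q_{a+b}=q_a+u^aq_b,\qquad \tau(u^{-1})=\theta\tau,\qquad \theta+1=(1+\gamma)\theta\tau .
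\end{equation}
If $\Lambda\ge2c$, then $1-\gamma K^{c/L}\ge(1-\gamma)/2$, and so
$$\sum_p|\hat\tau(p)|K^{c|p|/L}\le1+2K^c .$$
The Laurent polynomial $q_a$ involves only powers between $0$ and $a$. The absolute values of its coefficients sum to at most
\begin{equation}\label{eq_qa}
2+(1-\gamma)|a|\le2+\Lambda K^{|a|/L}.
\end{equation}
Hence an estimate of the form (\ref{eq_O}) survives summation against the coefficients of $\tau$, $\theta$, $q_a$, or a bounded product of these. Each correction step below uses a bounded number of such estimates, and their exponents $c$ do not depend on $\Lambda$. We fix $\Lambda$ larger than twice all of them.

\subsection{Correction in one direction}

\begin{lemma}\label{lem_one}
Let $M_a$, $|a|\le L$, be symmetric $m\times m$ matrices with $M_0=I$ and $\|M_a\|_2\le K/2$. Suppose that $\|M_aM_b-M_{a+b}\|_F\le\rho$ whenever $|a|,|b|,|a+b|\le L$, where $\rho$ is small. Then there is an invertible symmetric matrix $S$ with $S^a-M_a=\cO(\rho)$ for $|a|\le L$.
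\end{lemma}

\begin{proof}
We describe one correction step, assuming only that $\|M_a\|_2\le K$. Extend the family to all integers by $M_{\pm(jL+a)}=M_{\pm L}^jM_{\pm a}$, for $j\ge0$ and $0\le a<L$. A product of $p$ of the given matrices can be brought to this form by using the approximate relations at most $Cp$ times. Hence, for all $a,b\in\Z$,
$$R(a,b):=M_aM_b-M_{a+b}=\cO(\rho).$$
Associativity gives
$$M_aR(b,p)-R(a+b,p)+R(a,b+p)-R(a,b)M_p=0 .$$
Put $F(a,b)=R(a,b)M_{-a-b}$, and multiply this identity on the right by $M_{-a-b-p}$. We obtain
\begin{equation}\label{eq_cocycle}
M_aF(b,p)M_{-a}-F(a+b,p)+F(a,b+p)-F(a,b)=\cO(\rho^2).
\end{equation}
Extend $F$ bilinearly to Laurent series, with $u^a$ standing for $a$, and let $y(a)=F(q_a,\tau)=\cO(\rho)$. Sum (\ref{eq_cocycle}) against $q_b$ in the second variable and against $\tau$ in the third. The last term disappears because $\tau(1)=0$. The third term becomes $F(u^a,1-u^b)=-F(a,b)$, because $M_0=I$. By (\ref{eq_series}) the result is
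$$M_ay(b)M_{-a}+y(a)-y(a+b)=F(a,b)+\cO(\rho^2).$$
Thus $X_a=-y(a)M_a$ satisfies
$$R(a,b)+M_aX_b+X_aM_b-X_{a+b}=\cO(\rho^2).$$
Now restrict to $|a|,|b|,|a+b|\le L$. Transposing and exchanging $a$ with $b$ shows that $X_a^T$ satisfies the same relation. So the symmetric matrices $M_a+(X_a+X_a^T)/2$ have defect $\cO(\rho^2)$, and $M_0$ is unchanged.

For small $\rho$ the step at least halves the defect and changes each $M_a$ by $\cO(\rho)$. It can therefore be repeated indefinitely, with all norms remaining below $K$. The limit is exactly multiplicative, and we take $S$ to be the limit of $M_1$.
\end{proof}

\subsection{Skew deformations}
In this subsection and the next, $S_1,S_2,S_3$ are invertible symmetric $m\times m$ matrices, and $V=[v_k]_{k\in I_n}$ is an $m\times N$ matrix. Let $V_B$ consist of the columns with indices in the central box $B=\{L,\dots,n-L\}^3$. We assume that $\varepsilon$ is small and that, for all $\ell$ and all $|a|\le L$,
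\begin{gather}
\|S_\ell^a\|_2\le K,\qquad\|V\|_2\le1,\qquad\sigma_m(V_B)\ge1/K,\label{eq_A1}\\
\sum_{k:\ k,\,k+ae_\ell\in I_n}\|S_\ell^av_k-v_{k+ae_\ell}\|_2^2\le\varepsilon^2,\label{eq_A2}\\
\rho:=\max_{i,j}\ \max_{|a|,|b|\le L}\|[S_i^a,S_j^b]\|_F\le\varepsilon .\label{eq_A3}
\end{gather}
For $a\in\Z^3$ put $S^a=S_1^{a_1}S_2^{a_2}S_3^{a_3}$. Splitting the exponents into pieces of length at most $L$ gives
$$S^aS^b=S^{a+b}+\cO(\rho),\qquad (S^a)^T=S^a+\cO(\rho).$$

Extend $v$ to $\Z^3$ by $v_{k+(n+1)p}=S^{(n+1)p}v_k$, for $k\in I_n$ and $p\in\Z^3$. The family $(v_k)$ with $k\in[-5n,5n]^3$ has spectral norm at most $CK^c$. For each $a\in[-5n,5n]^3$, and with $k$ in the same range,
\begin{equation}\label{eq_shift}
(S^av_k-v_{k+a})_k=\cO(\varepsilon).
\end{equation}
Indeed, if $k$ and $k+a$ lie in $I_n$, we join them inside $I_n$ by at most $21$ axis-parallel steps of length at most $L$, and use (\ref{eq_A2}). In general we reduce $k$ and $k+a$ modulo $n+1$. For fixed $a$ this splits the family into a bounded number of families of the first kind. The estimate (\ref{eq_shift}) also holds with $(S^a)^T$ in place of $S^a$.

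The next lemma says that a skew first order deformation of the matrices $S^a$ is only a change of basis.

\begin{lemma}\label{lem_skew}
Let $Y(a)$, $a\in\Z^3$, be skew matrices such that
\begin{equation}\label{eq_der}
Y(a)=\cO(y),\qquad Y(a+b)=Y(a)S^b+S^aY(b)+\cO(\eta),
\end{equation}
where $\eta\ge\varepsilon y$. Then there is a matrix $Z=\cO(y)$ such that $Y(pe_\ell)=[Z,S_\ell^p]+\cO(\eta)$ for all $\ell$ and all $p\in\Z$.
\end{lemma}

\begin{proof}
Let $J=\{-n,\dots,2n\}^3$. For $k,l\in I_n$ put
$$G_j(k,l)=v_j^TY(k-j)v_l .$$
We write $\approx$ between two scalar expressions if their squared difference, summed over $k,l\in I_n$ and averaged over the remaining indices $j,j'\in J$, is $\cO(\eta^2)$. We claim that
\begin{align}
G_j(k,l)-G_{j'}(k,l)&\approx v_j^TY(j'-j)v_{k+l-j'},\label{eq_G1}\\
G_j(k,l)&\approx G_{k+l-j}(l,k).\label{eq_G2}
\end{align}
For (\ref{eq_G1}), fix $a=j'-j$ and $b=k-j'$. Multiply (\ref{eq_der}) by $v_j^T$ on the left and by $v_l$ on the right, and apply (\ref{eq_shift}). The squared errors, summed over $j$ and $l$, are $\cO(\eta^2)$. There are at most $CN^2$ pairs $(a,b)$, and this factor is absorbed by the average over $j,j'$.

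For (\ref{eq_G2}), fix $a=k-j$. By (\ref{eq_der}) we have $Y(0)=\cO(\eta)$ and $Y(a)=-S^aY(-a)S^a+\cO(\eta)$. The same summation gives
$$G_j(k,l)\approx-v_k^TY(-a)v_{l+a}=v_{l+a}^TY(-a)v_k=G_{l+a}(l,k).$$

The right side of (\ref{eq_G1}) is symmetric in $k$ and $l$. So the function $A_j(k,l)=G_j(k,l)-G_j(l,k)$ satisfies $A_j\approx A_{j'}$. For given $k,l$, the set $J\cap(k+l-J)$ contains $I_n$ and is invariant under $j'\mapsto k+l-j'$. By (\ref{eq_G2}), the mean of $A_{j'}(k,l)$ over this set is $\approx0$. Since $|J|\le27N$, it follows that $A_j\approx0$.

Now define $W=[w_k]_{k\in I_n}$ by
$$w_k=\frac1N\sum_{j\in I_n}Y(k-j)v_j .$$
Jensen's inequality and summation with $k-j$ fixed give $W=\cO(y)$. The number $-w_k^Tv_l$ is the mean of $G_j(k,l)$ over $j\in I_n$. Hence $W^TV-V^TW=\cO(\eta)$. Multiplying by the transpose of the pseudoinverse $V^+$, we get
$$W=ZV+\cO(\eta),\qquad Z=(V^+)^TW^T=\cO(y).$$
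Let $a=pe_\ell$ with $|p|\le L$. Apply (\ref{eq_der}) with $b=k-j$ to the vector $v_j$, and average over $j\in I_n$. As families indexed by $k\in B$, we find that
$$Y(a)v_k=w_{k+a}-S^aw_k+\cO(\eta)=[Z,S^a]v_k+\cO(\eta).$$
By (\ref{eq_A1}) this proves the assertion for $|p|\le L$. Larger $p$ follow from (\ref{eq_der}), after splitting $p$ into pieces of length at most $L$.
\end{proof}

\subsection{Correction of the commutators}
We let $u_i$ act on $m\times m$ matrices by $u_iX=S_iXS_i^{-1}$. Series in $u_1,u_2,u_3$ act with their variables in this order. Changing the order changes the result by $\cO(\rho\|X\|_F)$. Write $\tau_i=\tau(u_i)$ and $\theta_i=\theta(u_i)$, and use the bilinear form $\langle X,Y\rangle=\tr(X^TY)$. Since $S_i$ is symmetric,
\begin{equation}\label{eq_adj}
\langle u_iX,Y\rangle=\langle X,u_iY\rangle,\qquad (u_iX)^T=u_i^{-1}X^T .
\end{equation}
For triples of matrices, forms and squared norms are summed over the components. We put
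$$\curl\xi=(\tau_2\xi_3-\tau_3\xi_2,\ \tau_3\xi_1-\tau_1\xi_3,\ \tau_1\xi_2-\tau_2\xi_1).$$
By (\ref{eq_adj}) we have $\langle\curl\xi,X\rangle=-\langle\xi,\curl X\rangle$.

We first record the properties of the commutators
$$\Omega_{ij}(a,b)=S_i^aS_j^bS_i^{-a}S_j^{-b}-I=\cO(\rho).$$
Up to errors $\cO(\rho^2)$, they satisfy
\begin{gather}
\Omega_{ji}(b,a)=-\Omega_{ij}(a,b),\qquad \Omega_{ij}(a+a',b)=\Omega_{ij}(a,b)+u_i^a\Omega_{ij}(a',b),\label{eq_om1}\\
(1-u_1^a)\Omega_{23}(b,p)+(1-u_2^b)\Omega_{31}(p,a)+(1-u_3^p)\Omega_{12}(a,b)=0 .\label{eq_om2}
\end{gather}
The relations (\ref{eq_om1}) are the usual identities for group commutators, expanded to first order. For (\ref{eq_om2}), expand the group commutators of $S_1^a$ with $S_2^bS_3^p$ and with $S_3^pS_2^b$. Since $S_2^bS_3^p=(I+\Omega_{23}(b,p))S_3^pS_2^b$, these two commutators differ by $(u_1^a-1)\Omega_{23}(b,p)$ to first order. In addition, the symmetry of the $S_i$ gives $\Omega_{ij}(a,b)^T=\Omega_{ji}(-b,-a)$ exactly.

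Extend $\Omega_{ij}$ bilinearly to Laurent series, and put $\Gamma_\ell=\Omega_{ij}(\tau,\tau)=\cO(\rho)$. Here and below $(i,j,\ell)$ is a cyclic permutation of $(1,2,3)$. Because $\tau(1)=0$, the relations (\ref{eq_om1}) give
$$\Omega_{ij}(\alpha\tau,\alpha'\tau)=\alpha(u_i)\alpha'(u_j)\Gamma_\ell+\cO(\rho^2)$$
when $\alpha$ and $\alpha'$ are among the series $q_a$ and $\theta$. Together with (\ref{eq_series}) and (\ref{eq_om2}), this yields
\begin{align}
\Omega_{ij}(a,b)&=q_a(u_i)q_b(u_j)\Gamma_\ell+\cO(\rho^2),\label{eq_Ga1}\\
\Gamma_\ell^T&=-\theta_i\theta_j\Gamma_\ell+\cO(\rho^2),\label{eq_Ga2}\\
\tau_1\Gamma_1+\tau_2\Gamma_2+\tau_3\Gamma_3&=\cO(\rho^2).\label{eq_Ga3}
\end{align}

The linearized equation for removing the commutators will be $\curl X=\Gamma$. Here we use that $d=3$. There are as many commutators as matrices, so an obstruction to solving this equation can itself be read as a deformation of $S_1,S_2,S_3$.

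\begin{lemma}\label{lem_obs}
There is a triple $X=\cO(\rho)$ with $\curl X=\Gamma+\cO(\varepsilon\rho)$.
\end{lemma}

\begin{proof}
Let $\xi$ be any triple of matrices, and put $\eta=\|\curl\xi\|_F+\varepsilon\|\xi\|_F$. It suffices to prove that
\begin{equation}\label{eq_dual}
\langle\xi,\Gamma\rangle=\cO(\rho\eta).
\end{equation}
Indeed, the Hahn--Banach theorem then gives triples $X,X'=\cO(\rho)$ such that $\langle\xi,\Gamma\rangle=-\langle\curl\xi,X\rangle+\varepsilon\langle\xi,X'\rangle$ for all $\xi$. This means that $\Gamma=\curl X+\varepsilon X'$.

For $a\in\Z^3$ define
$$x(a)=q_{a_1}(u_1)\xi_1+u_1^{a_1}q_{a_2}(u_2)\xi_2+u_1^{a_1}u_2^{a_2}q_{a_3}(u_3)\xi_3 .$$
We claim that $x(a+b)=x(a)+u^ax(b)+\cO(\eta)$. Along one axis this is exact, by (\ref{eq_series}). Exchanging a shift $pe_i$ with a shift $p'e_j$ produces, up to $\cO(\rho\|\xi\|_F)$, the error
$$(1-u_j^{p'})q_p(u_i)\xi_i-(1-u_i^p)q_{p'}(u_j)\xi_j=q_p(u_i)q_{p'}(u_j)(\tau_j\xi_i-\tau_i\xi_j)+\cO(\rho\|\xi\|_F),$$
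which is $\cO(\eta)$. Three such exchanges give the claim.

It follows that $D(a)=x(a)S^a$ satisfies (\ref{eq_der}) with $y=\|\xi\|_F$. So does $D(a)^T$, as we see by transposing and exchanging $a$ with $b$. Apply Lemma \ref{lem_skew} to $Y=D-D^T$, and multiply its conclusion on the right by $S_\ell^{-p}$. Using (\ref{eq_adj}) and $u^{-p}q_p=-q_{-p}$, we get
$$q_p(u_\ell)\xi_\ell+\big(q_{-p}(u_\ell)\xi_\ell\big)^T=(1-u_\ell^p)Z+\cO(\eta),\qquad Z=\cO(\|\xi\|_F).$$
Sum this against $\hat\tau(p)$. By (\ref{eq_series}) we have $\sum_p\hat\tau(p)q_p=-1$ and $\sum_p\hat\tau(p)q_{-p}=-\theta$. Hence
\begin{equation}\label{eq_parity}
\xi_\ell=-(\theta_\ell\xi_\ell)^T+\tau_\ell Z+\cO(\eta).
\end{equation}

Now pair (\ref{eq_parity}) with $\Gamma_\ell$ and sum over $\ell$. By (\ref{eq_adj}) and (\ref{eq_Ga3}), every $Z'=\cO(\|\xi\|_F)$ satisfies
\begin{equation}\label{eq_grad}
\sum_\ell\langle\tau_\ell Z',\Gamma_\ell\rangle=\cO(\rho\eta).
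\end{equation}
This disposes of the term containing $Z$. Put $\Theta=\theta_1\theta_2\theta_3$. Then (\ref{eq_Ga2}) gives
\begin{equation}\label{eq_plus}
\langle\xi,\Gamma\rangle=-\sum_\ell\langle\theta_\ell\xi_\ell,\Gamma_\ell^T\rangle+\cO(\rho\eta)=\langle\Theta\xi,\Gamma\rangle+\cO(\rho\eta).
\end{equation}
On the other hand, by (\ref{eq_series}),
$$\Theta+1=(\theta_1+1)\theta_2\theta_3-(\theta_2+1)\theta_3+(\theta_3+1)=\sum_ig_i\tau_i,$$
where each $g_i$ is $\pm(1+\gamma)$ times a product of at most three of the $\theta_j$. Since $\tau_i\xi_\ell=\tau_\ell\xi_i+\cO(\eta)$, we obtain
$$(\Theta+1)\xi_\ell=\tau_\ell\sum_ig_i\xi_i+\cO(\eta).$$
By (\ref{eq_grad}), therefore, $\langle\Theta\xi,\Gamma\rangle=-\langle\xi,\Gamma\rangle+\cO(\rho\eta)$. Together with (\ref{eq_plus}) this proves (\ref{eq_dual}).
\end{proof}

\begin{lemma}\label{lem_step}
Under (\ref{eq_A1})--(\ref{eq_A3}) there are invertible symmetric matrices $\tilde S_1,\tilde S_2,\tilde S_3$ such that, for $|a|,|b|\le L$,
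$$\tilde S_i^a-S_i^a=\cO(\rho),\qquad[\tilde S_i^a,\tilde S_j^b]=\cO(\varepsilon\rho).$$
\end{lemma}

\begin{proof}
Take $X$ from Lemma \ref{lem_obs}, and put $D_i(a)=(q_a(u_i)X_i)S_i^a$. If we add $D_i(a)$ to $S_i^a$ and $D_j(b)$ to $S_j^b$, then up to $\cO(\rho^2)$ the commutator $\Omega_{ij}(a,b)$ changes by
$$(1-u_j^b)q_a(u_i)X_i-(1-u_i^a)q_b(u_j)X_j=-q_a(u_i)q_b(u_j)(\curl X)_\ell+\cO(\rho^2).$$
By (\ref{eq_Ga1}) this cancels $\Omega_{ij}(a,b)$ up to $\cO(\varepsilon\rho)$. In additive form,
\begin{equation}\label{eq_lin}
[S_i^a,S_j^b]+[D_i(a),S_j^b]+[S_i^a,D_j(b)]=\cO(\varepsilon\rho).
\end{equation}
Transposition shows that (\ref{eq_lin}) remains true if every $D_i(a)$ is replaced by its symmetric part.

By the definition of $q_a$, the matrix $D_i(a)$ is the derivative of the map $S\mapsto S^a$ at $S_i$, in the direction $\gamma[X_i,S_i]+(1-\gamma)X_iS_i$. Its symmetric part is therefore the derivative in the direction $[P_i,S_i]+(1-\gamma)Q_i$, where
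$$P_i=\tfrac\gamma2(X_i-X_i^T),\qquad Q_i=\tfrac12(X_iS_i+S_iX_i^T).$$
We put
$$\tilde S_i=e^{P_i}\big(S_i+(1-\gamma)Q_i\big)e^{-P_i}.$$
This matrix is symmetric, because $P_i$ is skew. We have $P_i=\cO(\rho)$, and (\ref{eq_qa}) gives $L(1-\gamma)Q_i=\cO(\rho)$. Expand the powers of the middle factor, and of its inverse, around those of $S_i$. By (\ref{eq_A1}) the expansions are dominated by geometric series with ratio $\cO(\rho)$. So for $|a|\le L$
$$\tilde S_i^a=S_i^a+\tfrac12\big(D_i(a)+D_i(a)^T\big)+\cO(\rho^2),$$
and the assertion follows from (\ref{eq_lin}).
\end{proof}

\subsection{Proof of Theorem \ref{thm_main}}
Let first $d=3$. Normalize $\|T\|_2=1$ and put $K=16\kappa^2$. If $C$ and $\beta$ are large enough, (\ref{eq_hyp}) makes $\delta$ as small as we need below.

\emph{The shift matrices.} Reversing the columns of $T$ gives the symmetric Hankel matrix $H=[h(k+l)]_{k,l\in I_n}$, where $h(x)=f(x-(n,n,n))$. Its truncated Takagi factorization is
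$$H=V^TV+E,\qquad V=[v_k]\in\C^{m\times N},\qquad\|V\|_2\le1,\qquad\|E\|_F=\delta .$$
For $a=pe_\ell$ with $|p|\le L$, let $H_a=[h(k+l+a)]_{k,l\in B}$. This is a symmetric submatrix of $H$, so
$$H_a=V_{B+a}^TV_B+\cO(\delta).$$
Up to the order of the columns, $H_0$ contains $T^\circ$. Hence $\sigma_m(V_B)\ge\sigma_m(V_B^TV_B)\ge\kappa^{-1}-\delta\ge(2\kappa)^{-1}$. Define
$$M_a=(V_B^+)^TH_aV_B^+\quad(a\ne0),\qquad M_0=I .$$
These matrices are symmetric, and they satisfy $\|M_a\|_2\le K/4$ and $M_a=(V_B^+)^TV_{B+a}^T+\cO(\delta)$.

If $k$ and $k+a$ lie in $I_n$, then both $V_B^Tv_{k+a}$ and $V_{B+a}^Tv_k$ agree with the vector $(h(l+k+a))_{l\in B}$ up to entries of $E$. Therefore, as a family in $k$,
$$(M_av_k-v_{k+a})_k=\cO(\delta).$$
Apply this twice, with $k\in B$, and multiply by $V_B^+$. For shifts on one axis with $|a|,|b|,|a+b|\le L$ we get $M_aM_b-M_{a+b}=\cO(\delta)$. For shifts on different axes we get $[M_a,M_b]=\cO(\delta)$. Lemma \ref{lem_one}, applied on each axis, now gives invertible symmetric matrices $S_1,S_2,S_3$. They satisfy (\ref{eq_A1})--(\ref{eq_A3}) with some $\varepsilon_0=\cO(\delta)$ in place of $\varepsilon$, and with $\|S_\ell^a\|_2\le K/2$.

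\emph{The iteration.} Let $A\rho$ be the bound for $\|\tilde S_i^a-S_i^a\|_F$ in Lemma \ref{lem_step}, so that $A\le CK^c$. Put $\varepsilon=(1+2A)\varepsilon_0$. For small $\delta$, each application of the lemma at least halves $\rho$. The total change in $S_\ell^a$, $|a|\le L$, is then at most $2A\varepsilon_0$. So (\ref{eq_A1})--(\ref{eq_A3}) hold throughout, with this $\varepsilon$ and with the same $V$. In the limit we obtain commuting invertible symmetric matrices, again called $S_\ell$, which satisfy (\ref{eq_shift}) with $\varepsilon=\cO(\delta)$.

\emph{The corrected data.} Summing (\ref{eq_shift}) over $a$ gives
$$\frac1N\sum_{j\in I_n}\sum_{k\in I_n}\|S^{k-j}v_j-v_k\|_2^2=\cO(\delta^2).$$
Choose $j$ for which the inner sum is at most its mean. Put $v=S^{-j}v_j$ and $V'=[S^kv]_{k\in I_n}$, so that $V'=V+\cO(\delta)$. The matrix
$$H'=V'^TV'=[v^TS^{k+l}v]_{k,l\in I_n}$$
is Hankel and has rank at most $m$, and $H'=H+\cO(\delta)$. Reversing its columns gives $T'$, with $\|T-T'\|_F\le C\kappa^\beta\delta$. By (\ref{eq_hyp}) the rank of $T'$ is exactly $m$.

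\emph{Approximation by sums with $m$ terms.} Let $\mathcal A$ be the quotient of $\C[z_1,z_2,z_3]$ by the ideal $\{p:\ p(S)v=0\}$, and let $\lambda(p)=v^Tp(S)v$. The vectors $S^kv$ span $\C^m$. Hence $\mathcal A$ has dimension $m$, and the form $\lambda(pq)=(p(S)v)^Tq(S)v$ is nondegenerate. This says that $\mathcal A$ is Gorenstein.

We use the following known fact (\cite{Kleppe,KMR}; see also \cite{BB}). Every finite Gorenstein subscheme of $\C^3$ of length $m$ is the limit of a flat family of subschemes of $\C^3$ that consist of $m$ distinct points.

Choose $m$ monomials that form a basis of $\mathcal A$. They remain a basis on nearby members of such a family, and the coordinates of any fixed monomial in this basis vary continuously. On each nearby member, take the functional that agrees with $\lambda$ on the basis. It is a linear combination of $m$ point evaluations, and its value at $z^k$ tends to $v^TS^kv$. The points have nonzero coordinates, because the $S_\ell$ are invertible. Thus $T'$ lies in the closure of $\cE_m$.

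\emph{The case $d<3$.} Regard $f$ as a function of three variables that is constant in the added ones, and let $\nu=(n+1)^{3-d}$. The new matrix consists of $\nu^2$ blocks equal to $T$. Both $\|T\|_2$ and $\delta$ are multiplied by $\nu$, and $\sigma_m(T^\circ)$ is multiplied by at least $\nu/4$. Apply the case $d=3$, and choose the block of the approximant that is closest to $T$. It lies in the closure of $\cE_m$, and its distance from $T$ is at most $C(4\kappa)^\beta\delta$. Enlarging $C$ completes the proof. \qed

\section{Counterexamples}\label{sec_ex}
Both examples come from counting parameters. The count in (i) is Iarrobino's \cite{Iarrobino}, written here for Toeplitz matrices. The count in (ii) is the one familiar from Gaussian cubature.

\begin{theorem}\label{thm_ex}
\begin{enumerate}
\item[(i)] Let $d\ge4$ and $1\le\omega<2^{d-1}/(d+1)$. There are $n\ge4$, $m$ and $f$ with $\delta=0$ and $\kappa<\infty$, such that $T$ is not in the closure of $\cE_{\lfloor\omega m\rfloor}$.
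\item[(ii)] Let $d\ge2$. There are $n\ge4$, $m$, and a family of exponential sums with positive coefficients and nodes on the unit torus, along which
$$\frac{\delta}{\sigma_m(T^\circ)}\to0\qquad\text{and}\qquad\frac{\dist_F(T,\cE_m)}{\sigma_m(T)}\to\infty .$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P(s)=\binom{s+d}d$ be the dimension of the polynomials of total degree at most $s$.

(i) Let $f\ne0$ be a polynomial of degree at most $2s+1$, and let $n=4s+2$. Every monomial in $f(k-h)$ has degree at most $s$ in $k$ or in $h$. So $m=\operatorname{rank}T$ is at most $2P(s)$. The monomials that occur are linearly independent on $I_{n/2}$, so $T^\circ$ has the same rank. These matrices $T$, together with zero, form a space of dimension $P(2s+1)$. The closure of $\cE_p$ lies in an algebraic variety of dimension at most $(d+1)p$. Hence a generic $f$ is outside this closure if $(d+1)p<P(2s+1)$. Since $P(2s+1)/P(s)\to2^d$, for large $s$ we may take $p=\lfloor2\omega P(s)\rfloor$.

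(ii) Since $2^d>d+1$, there is an $s$ with $P(2s-1)>(d+1)P(s)$. Put $m=P(s)$ and $n=2s$. The vectors of moments of degree at most $2s-1$ of complex measures with $m$ atoms lie in a proper algebraic subvariety $\mathcal V$. Take $P(2s-1)$ points $t_j\in[0,1)^d$ that are unisolvent for degree $2s-1$. We can then choose weights $c_j>0$ such that the moment vector of the points $-2\pi\iota t_j$ with these weights is outside $\mathcal V$. For $\Delta\to0$ let
$$z_j=e^{-2\pi\iota\Delta t_j},\qquad f(k)=\sum_jc_jz_j^k,\qquad w_j=\frac{z_j-1}\Delta\to-2\pi\iota t_j .$$
In the rest of the proof the constants do not depend on $\Delta$.

Expanding $z_j^k=(1+\Delta w_j)^k$ shows that the vectors $(z_j^k)_k$ lie within $C\Delta^{p+1}$ of a fixed space of dimension $P(p)$. Taking $p=s$ and $p=s-1$, we get
$$\delta\le C\Delta^{2s+2},\qquad\sigma_m(T)\le C\Delta^{2s}.$$
For a polynomial $q$ of degree at most $s$, unisolvence gives $\sum_jc_j|q(z_j)|^2\ge c\Delta^{2s}\|q\|^2$, where $\|q\|$ is the norm of its coefficient vector. Hence $\sigma_m(T^\circ)\ge c\Delta^{2s}$.

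Finally, the moment $\sum_jc_jw_j^\alpha$ is $\Delta^{-|\alpha|}$ times a finite difference of $f$. For a sum with $m$ terms, the same expressions with $|\alpha|\le2s-1$ give a point of $\mathcal V$. For $f$ they stay at a positive distance from $\mathcal V$. Therefore $\dist_F(T,\cE_m)\ge c\Delta^{2s-1}$.
\end{proof}

For $d=4$ and $\omega=1$ one can take $s=4$ in (i), which gives $m\le140$. For $d=2$ one can take $s=8$ in (ii), which gives $m=45$.

\section{Conclusion}
In at most three variables, a drop in the singular values of $T$ certifies the number of terms, provided that it exceeds a fixed power of the condition number $\kappa$, up to an absolute constant. The backward error is then within a factor polynomial in $\kappa$ of the SVD truncation error. This holds uniformly in the grid size and in the number of terms, and Cadzow's iteration attains such a bound. A large drop alone is not sufficient for $d\ge2$, and for $d\ge4$ even exact flatness is not sufficient. Our analysis assumes exact arithmetic and allows complex nodes. We have not tracked the exponent $\beta$, and its best value remains open.

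\end{document}
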